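\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}

\title{\Large Image-Independent Preconditioning Cannot Improve the Rates of Accelerated Primal Dual Methods for Total Variation Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Primal dual methods solve total variation (TV) problems at the rate $O(1/k)$, and at the rate $O(1/k^2)$ when one component is strongly convex. The classical lower bounds do not show that these rates are optimal for TV, because the matrices of a TV problem are known in advance and can be inverted by FFT. This paper proves matching lower bounds on the TV models themselves. They hold for fixed point methods that may use any image-independent linear algebra for free and are charged only for rounds of local nonlinear operations. If such a method bounds the primal dual gap after $k$ rounds by $a\|x-x_1\|^2+c\|y-y_1\|^2$, then $(2a+\mu_f)(2c+\mu_g)=\Omega(1/k^2)$, where $\mu_f,\mu_g$ are the strong convexity parameters. In particular, no preconditioner of this kind gives full acceleration for unsmoothed deblurring with motion or averaging blur. The linear rate for smoothed denoising is optimal as well. The sublinear bounds persist when finitely many parameters are tuned to the image with hindsight. The hard images consist of twisted stripes that encode a parity function.

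\medskip
\noindent\textbf{Keywords:} saddle point problem, strongly convex component, preconditioning, lower bound, polynomial method, total variation image deblurring.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C47, 90C60, 65F08, 68U10

\section{Introduction}

\subsection{Saddle Point Models of Total Variation Restoration}
An image is an array on the periodic grid $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, which has $N=n_1n_2$ pixels. The pixel $p=(i,j)$ lies in column $i$ and row $j$. For an integer $m\ge4$ let
\[
(Dx)_{ij}=(x_{i+1,j}-x_{ij},\ x_{i,j+1}-x_{ij}),\qquad
(K_1x)_{ij}=\frac1m\sum_{t=0}^{m-1}x_{i+t,j},\qquad
(K_2x)_{ij}=\frac1m\sum_{t=0}^{m-1}x_{i,j+t}.
\]
We treat motion blur $K=K_2$, averaging blur $K=K_1K_2$, and denoising $K=I$. For denoising we set $m=4$. The Euclidean norm is written $|\cdot|$ at one pixel and $\|\cdot\|$ for a whole array. The problem is
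\begin{equation}\label{spp}
\min_x\max_y\ \bigl\{L(x,y)=f(x)+\ip{Ax}{y}-g(y)\bigr\},\qquad
g(y)=\iota_{\Y}(y)+\ip{\hat b}{y}+\frac{\mu_g}{2}\|y\|^2,
\end{equation}
where $\iota_\Y$ is the indicator function of $\Y$ and $\mu_g\ge0$. Let $Y=\{y:|y_p|\le1\text{ for all }p\}$, and let $b$ be the observed image. The two models are those studied by Xie and Shi \cite{XS}:
\begin{align*}
\text{Gaussian:}&\quad f(x)=\tfrac\mu2\|Kx-b\|^2,\quad A=D,\quad \hat b=0,\quad \Y=Y;\\
\text{Salt-Pepper:}&\quad f=0,\quad A=(D;\alpha K),\quad \hat b=(0;\alpha b),\quad \Y=Y\times[-1,1]^N.
\end{align*}
In the Gaussian model $\mu>0$ is arbitrary. In the Salt-Pepper model we assume throughout that $K\ne I$ and $\alpha>20m^2$.

The primal objective is $F(x)=\max_yL(x,y)$. Its regularizer is isotropic TV if $\mu_g=0$, and Huber-smoothed TV if $\mu_g>0$. On the grids used below the blurs are singular. The strong convexity parameter of $f$ is therefore $\mu_f=0$ for deblurring, while $\mu_f=\mu$ for denoising.

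\subsection{Recent Advances in Acceleration, Preconditioning and Lower Bounds}
Chambolle and Pock \cite{CP11} obtained the rate $O(1/k)$ in general, $O(1/k^2)$ with one strongly convex component, and a linear rate with two. Xie and Shi \cite{XS} give gap estimates of order $O(1/k^2)$, called full acceleration, for their methods LDPD and EDPD. They reach this regime in deblurring by imposing $\mu_g>0$, which changes the model.

A long line of work exploits the structure of $D$ and $K$ instead. It includes splitting with fast linear solves \cite{GO}, diagonal preconditioners \cite{PC}, preconditioned Douglas--Rachford and primal dual iterations \cite{BS,LXY}, frequency-dependent step sizes \cite{Val}, and transform preconditioners for deblurring \cite{BDS}. Jacobs, L\'eger, Li and Osher \cite{JLLO} show that Laplacian preconditioning removes the dependence on the mesh when a fixed continuous image is refined. That is a different question from the order in $k$ at fixed $\mu$, which is studied here. Ye, M\"ollenhoff, Wu and Cremers \cite{Ye} rebuild a preconditioner from the current active set.

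On the side of lower bounds, Ouyang and Xu \cite{OX}, building on Nemirovsky \cite{Nem}, prove that $1/k$ and $1/k^2$ are optimal when an adversarial matrix $A$ is accessed only through products. One exact linear solve defeats their quadratic examples. Woodworth and Srebro \cite{WS} allow proximal oracles, but use adversarial nonseparable functions. Arjevani and Shamir \cite{AS} allow fixed conditioning matrices in smooth minimization and work with a family of quadratics. For imaging there is the familiar argument that a local scheme moves information a bounded distance per iteration; see the discussion of lower bounds in \cite{CP16}. That argument does not apply once an FFT is allowed. We know of no earlier lower bound for the TV models that holds under arbitrary image-independent preconditioning.

\subsection{Motivation and Contribution}
The approach of \cite{XS} raises the question whether strong convexity really has to be imposed. A good preconditioner might give full acceleration on the original deblurring model, or improve the rates of the strongly convex models. We show that neither happens in a class of preconditioned primal dual methods (PPD) for which all image-independent linear algebra is free.

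\emph{The contribution has three parts.}

(1) The gap estimate of any PPD obeys $(2a+\mu_f)(2c+\mu_g)=\Omega(1/k^2)$ (Theorem \ref{gap}). The unpreconditioned EDPD attains this order without strong convexity, with a strongly convex primal component, and with a strongly convex dual component.

(2) Lower bounds hold for the restored image alone, whatever the dual output (Theorems \ref{deblur}--\ref{linear}). Relative to the initial error they are as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & $\mu_g=0$ & $\mu_g>0$\\\hline
deblurring, objective error & $\Omega(1/k)$ & $\Omega(1/(\mu_gk^2))$\\
denoising, squared distance & $\Omega(1/k^2)$ & $\Omega\bigl(\exp(-O(k\sqrt{\mu\mu_g}))\bigr)$
\end{tabular}
\end{center}

(3) The three sublinear bounds also hold for adaptive methods of bounded amplification that choose step sizes, restarts or Krylov coefficients with finitely many bits (Theorem \ref{adapt}).

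Several ideas are borrowed. Bounding a polynomial degree by a number of queries, and comparing it with the degree of parity, is the polynomial method for quantum algorithms \cite{BBCMW}. Polynomial dependence on the instance also underlies \cite{AS}. Two paths that cross according to input bits were used in \cite{BACS}, and query bounds for connectivity in planar grids appear in \cite{Amb}. Our fixed point condition is in the spirit of \cite{Ryu}, and linearization at a nondegenerate solution is standard \cite{LFP}. What is new is a planar realization of parity by exact TV minimizers, with a slow perturbation that the blur cannot see, and its conversion into sharp rates.

\subsection{Paper Layout}
Section 2 defines PPD and Section 3 constructs the hard images. Section 4 proves the lower bounds, one regime at a time. Section 5 treats adaptive parameters and a cold start variant. Section 6 discusses the scope of the results.

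\section{Preconditioned Primal Dual Methods (PPD)}
The set $\Y$ is a product of unit balls: one disc per pixel and, in the Salt-Pepper model, one interval per pixel. Put
\[
\nu=Ax-\hat b-\mu_gy .
\]
A pair $(x,y)$ with $y\in\Y$ is a saddle point if and only if $\nabla f(x)+A^Ty=0$ and $\nu$ lies in the normal cone of $\Y$ at $y$. We call it \emph{regular} if strict complementarity holds, that is, $\nu_o\ne0$ for every ball $o$ with $|y_o|=1$.

The \emph{edge map} of a regular saddle point assigns to each pixel the matrices $\nu_o\nu_o^T$ of its balls. It records the active constraints, together with the strength and the unoriented direction of each edge.

\subsection{Iteration of PPD}
Fix the grid, the model and its parameters. Given $b$, $x_1$ and $y_1\in\Y$, a PPD with $k\ge1$ rounds computes

\noindent\rule{\textwidth}{0.05em}\\
\textbf{For} $t=1,2,\dots,k$
\begin{align}
u_t&=\mathcal A_t(b,x_1,y_1,v_1,\dots,v_{t-1}),\label{it1}\\
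v_t&=\Phi_t(u_t)\label{it2}
\end{align}
\textbf{End For}\\
\textbf{Output} $(\bar x,\bar y)=\mathcal A_{k+1}(b,x_1,y_1,v_1,\dots,v_k)$\\
\rule{\textwidth}{0.05em}

The $\mathcal A_t$ are arbitrary affine maps, fixed before the input is seen. Their size, norm, structure and cost are unrestricted, and so are the dimensions of $u_t$ and $v_t$. The maps $\Phi_t$ are the nonlinear steps. Whenever $(x_1,y_1)$ is a regular saddle point for $b$, we require two properties.
\begin{itemize}
\item[(F)] \emph{Fixed point.} The output satisfies $\bar x=x_1$.
\item[(L)] \emph{Local nonlinearity of range $\rho\ge1$.} Each $\Phi_t$ is differentiable at $u_t$, and $\Phi_t'(u_t)=\sum_QP_{t,Q}$. The sum runs over the $\rho\times\rho$ windows $Q$ of the grid, and the matrix $P_{t,Q}$ is a fixed function of the edge map on $Q$.
\end{itemize}
No stability or convergence is assumed.

\begin{prop}\label{steps}
The following steps satisfy (L), and so does any number of them performed in parallel.
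\begin{itemize}
\item[(i)] Projection onto $\Y$, when a start at a saddle point gives $u_t=y_1+\tau\nu$. The step size $\tau>0$ may depend on $t$ and on the ball. Here $\rho=1$.
\item[(ii)] A weighting $\Phi_t(x,z)=P(x)z$, when a start at a regular saddle point gives $u_t=(x_1,0)$, the map $P$ is continuous at $x_1$, and $P(x_1)$ is a sum of the form in (L).
\end{itemize}
\end{prop}
\begin{proof}
In (i) the derivative is block diagonal. If $\nu_o=0$, regularity puts $(y_1)_o$ in the interior of its ball, and the block is the identity. Otherwise the block is
\[
\frac{I-\nu_o\nu_o^T/|\nu_o|^2}{1+\tau|\nu_o|}.
\]
In both cases it is a function of $\nu_o\nu_o^T$. In (ii) we have $P(x)z=P(x_1)z+o(\|z\|)$ as $(x,z)\to(x_1,0)$, so the derivative is $(0,P(x_1))$.
\end{proof}

The dual update $\operatorname{prox}_{\tau g}(y+\tau Ax)$ is the projection of $y+\frac{\tau}{1+\tau\mu_g}\nu$. Shrinkage is the identity minus a scaled projection, and the Huber gradient is the projection of $Dx/\mu_g$. Gradient and proximal steps for $f$ are affine in any fixed metric. Hence (i) covers the following methods, with any prescribed step sizes, momentum, averaging and restarts:
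\begin{itemize}
\item LDPD, EDPD and the methods of \cite{CP11};
\item ADMM and Douglas--Rachford splitting, with exact or preconditioned linear solves;
\item dual projected gradient methods, and preconditioned gradient methods for smoothed TV;
\item nested versions of these whose inner loops are warm started, each inner projection counting as one round.
\end{itemize}
For $\mu_g>0$, part (ii) covers multiplication of a residual or a correction by the Huber Hessian or the lagged diffusivity matrix. It also covers Jacobi steps on bounded blocks for the resulting linear systems. Newton-type methods with inner iterations built from these operations and fixed preconditioners are therefore PPD too.

\subsection{Primal Dual Gap}
A method has \emph{gap constants} $a,c>0$ if
\begin{equation}\label{gapdef}
L(\bar x,y)-L(x,\bar y)\le a\|x-x_1\|^2+c\|y-y_1\|^2
\end{equation}
for every input $(b,x_1,y_1)$, every $x$ and every $y\in\Y$. For EDPD, Remark 4.1 and Theorems 4.1 and 4.2 of \cite{XS} give respectively
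\begin{equation}\label{upper}
(a,c)=\Bigl(\frac{\tau\|A\|^2}{2k},\frac1{2\tau k}\Bigr),\qquad
\frac{3}{k(k+5)}\Bigl(\mu_f,\frac{\|A\|^2}{\mu_f}\Bigr),\qquad
\frac1{k(k+3)}\Bigl(\frac{2.5\|A\|^2}{\mu_g},1.6\mu_g\Bigr).
\end{equation}
The three cases are $\mu_f=\mu_g=0$, $\mu_f>0=\mu_g$ and $\mu_g>0=\mu_f$. In each of them $(2a+\mu_f)(2c+\mu_g)\le12\|A\|^2/k^2$.

\section{Twisted Stripe Images}
For the rest of the paper put
\begin{equation}\label{par}
d=\rho k+2,\qquad W=8md,\qquad V=2N/m,\qquad R=n_1/(2m).
\end{equation}
\emph{We assume that $n_1$ is a multiple of $4W$ and that $n_2$ is a multiple of $2m$.} Then $R$ is a multiple of $16d$. Since $W\le24m\rho k$, square images of side $O(m\rho k)$ are admitted.

\subsection{Construction}
Divide the columns into $2R$ consecutive blocks of $m$ columns each. For $s\in\{0,1\}^R$, give these blocks the bits
\[
s_1,\dots,s_R,\ 1-s_R,\dots,1-s_1 .
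\]
Exactly $R$ blocks have bit $1$. For $1\le\beta\le R$, the blocks numbered $\beta$ and $2R+1-\beta$ are said to have \emph{index} $\beta$.

We first work with rows $j\in\mathbb Z$. Define rest heights $\bar h_{2l}=lm$ and $\bar h_{2l+1}=lm+2$ for $l\in\mathbb Z$. Consider a block that starts at column $i_0$ and is preceded by $T$ blocks with bit $1$. For $r\in\mathbb Z$ and $0\le t\le m$ set
\[
h_r(i_0+t)=
\begin{cases}
\bar h_{r-T}&\text{if the bit is }0,\\
\max\{\bar h_{r-T}-t,\ \bar h_{r-T-1}\}&\text{if the bit is }1.
\end{cases}
\]
The motion is complete at $t=m-2$, so the definitions in adjacent blocks agree. Moreover
\begin{equation}\label{h}
h_{r+1}(i)\ge h_r(i)+2,\qquad h_{r+2}(i)=h_r(i)+m,\qquad h_r(i)-h_r(i+1)\in\{0,1\}.
\end{equation}
\emph{Stripe} $r$ consists of the pixels $(i,h_r(i))$ and $(i,h_r(i)+1)$. Let $z=r$ on stripe $r$, and $z=r+\frac12$ between stripes $r$ and $r+1$.

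Let $\psi:\mathbb R\to\mathbb R$ satisfy $\psi(r)=(-1)^r$ at the integers and be linear between them. Fix $H>2\mu_g$ and define
\begin{equation}
\varphi=\psi(z),\qquad x_s=H\psi(z/2).
\end{equation}
We have $z(i,j+m)=z(i,j)+2$ and $z(n_1,j)=z(0,j)+R$. Since $2m\mid n_2$ and $4\mid R$, both images are well defined on the periodic grid. The image $x_s$ has at most five grey levels. The image $\varphi$ equals $(-1)^r$ on stripe $r$ and vanishes off the stripes. For $m=5$ and $T=0$, rows $0$ to $4$ of $\varphi$ in one block are shown below, with row $0$ at the bottom.
\[
\text{bit }0:\ \begin{matrix}0&0&0&0&0\\-&-&-&-&-\\-&-&-&-&-\\+&+&+&+&+\\+&+&+&+&+\end{matrix}
\qquad\qquad
\text{bit }1:\ \begin{matrix}0&+&+&0&0\\-&0&+&+&+\\-&-&0&+&+\\+&-&-&-&-\\+&+&-&-&-\end{matrix}
\]
A block with bit $1$ restores the geometry of the stripes but reverses the sign of $\varphi$.

Let $\Gamma$ be the set of lower stripe pixels $(i,h_r(i))$. Let $D_\Gamma\xi$ equal $D\xi$ on $\Gamma$ and zero elsewhere. There are $V$ pixels in $\Gamma$ and $2V$ stripe pixels.

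\begin{lemma}\label{geom}
(i) At every pixel, $Dx_s=\pm H\,Dz$ and $D\varphi=\pm2\,Dz$. Either $Dz=0$ or $|Dz|\ge\frac12$, and $Dz=0$ on $\Gamma$.

(ii) Within a block, $Dz$ and $\Gamma$ depend only on the bit of that block.

(iii) Let $\varphi_\beta$ be the restriction of $\varphi$ to the two blocks of index $\beta$, and let $\chi_\beta=\prod_{t<\beta}(-1)^{s_t}$. Then $\chi_\beta\varphi_\beta$ depends only on $s_\beta$, and $\|\varphi_\beta\|^2=2V/R$.
\end{lemma}
\begin{proof}
By \eqref{h}, $z(i,j)\le z(i+1,j)\le z(i,j+1)$. The two outer values belong to a common interval $[r,r+1]$. On that interval $\psi(z)$ and $\psi(z/2)$ are affine, with slopes $\pm2$ and $\pm1$. If $j=h_r(i)$, then all three pixels lie on stripe $r$. Since $2z$ is an integer, (i) follows.

On the columns $i_0,\dots,i_0+m$, the function $z-T$ is determined by the bit. This gives (ii), and shows that $(-1)^T\varphi$ is determined by the bit. The two blocks of index $\beta$ have
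\[
T=\sum_{t<\beta}s_t\qquad\text{and}\qquad T=\sum_{t\le\beta}s_t+R-\beta .
\]
Finally, every column contains the same number of stripe pixels. This proves (iii).
\end{proof}

\subsection{Saddle Points}
Let $y^0$ equal $Dx_s/|Dx_s|$ where $Dx_s\ne0$, and zero elsewhere. The blur is singular, so we must check that $x_s$ solves a deblurring problem at all.

\begin{lemma}\label{range}
There is an image $e$ with $K^Te=-D^Ty^0$ and $\|e\|_\infty\le20m^2$.
\end{lemma}
\begin{proof}
Put $\eta=-D^Ty^0$. Then $\|\eta\|_\infty\le4$, which settles $K=I$. Let $S_1,S_2$ be the shifts $(S_1x)_{ij}=x_{i-1,j}$ and $(S_2x)_{ij}=x_{i,j-1}$. They satisfy
\[
mK_l^T(I-S_l)=I-S_l^m,\qquad l=1,2.
\]
Since $S_2^mx_s=-x_s$, we also have $S_2^m\eta=-\eta$. Hence $e=\frac m2(I-S_2)\eta$ works for $K=K_2$.

For $K=K_1K_2$, write $\eta=\eta^{(0)}+\eta^{(1)}$, the restrictions to the blocks with bit $0$ and bit $1$. The stripes are already at rest in the column that precedes a block. Thus $\eta$ on a block is determined by the bit and by $T$, and it changes sign when $T$ increases by $2$.

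On a block with bit $0$, $\eta$ does not depend on $i$. So $\eta^{(0)}=K_1^Te^{(0)}$, where $e^{(0)}=m\eta^{(0)}$ on the first column of each block and $e^{(0)}=0$ elsewhere.

The blocks with bit $1$ have $T=0,1,\dots,R-1$ in turn. For $0\le i<n_1$ let
\[
U(i,j)=\sum_{0\le l\le i/m}\eta^{(1)}(i-lm,j).
\]
The terms from these blocks repeat a pattern $\theta,\theta',-\theta,-\theta'$. Hence $\|U\|_\infty\le8$, and $U$ vanishes on the last block because $4\mid R$. On the periodic grid we therefore have
\[
\eta^{(1)}=(I-S_1^m)U=K_1^T\,m(I-S_1)U.
\]
The image $e'=e^{(0)}+m(I-S_1)U$ satisfies $K_1^Te'=\eta$, $\|e'\|_\infty\le20m$ and $S_2^me'=-e'$. Take $e=\frac m2(I-S_2)e'$.
\end{proof}

Define
\begin{align*}
y_s&=y^0,& b_s&=Kx_s-e/\mu&&\text{(Gaussian)},\\
y_s&=(y^0;e/\alpha),& b_s&=Kx_s-\mu_ge/\alpha^2&&\text{(Salt-Pepper)}.
\end{align*}
The pixel values of $b_s$ are bounded independently of $k$ and of the grid.

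\begin{prop}\label{saddle}
For all sufficiently small $|\delta|$, the pair $(x_s+\delta\varphi,y_s)$ is a regular saddle point for the data $b_s+\delta K\varphi$. For $\delta=0$, its edge map within a block depends only on the bit of that block.
\end{prop}
\begin{proof}
The residual $Kx-b$ does not depend on $\delta$, so $\nabla f(x)+A^Ty_s=K^Te+D^Ty^0=0$.

Where $Dz=0$, both $y^0$ and the disc component of $\nu$ vanish. Elsewhere, by Lemma \ref{geom}(i), this component equals
\[
\bigl((H\pm2\delta)|Dz|-\mu_g\bigr)y^0 .
\]
For small $|\delta|$ this is a positive multiple of the unit vector $y^0$. In the Salt-Pepper model the interval components of $\nu$ vanish, and $\|e/\alpha\|_\infty<1$. So the pair is a regular saddle point.

For $\delta=0$ the edge map is a function of $Dz$, because the sign of $y^0$ cancels in $\nu_o\nu_o^T$. Now apply Lemma \ref{geom}(ii).
\end{proof}

\subsection{A Slow Perturbation}
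Split the indices $1,\dots,R$ into consecutive runs of length $8d$. Let $\sigma_\beta=+1$ and $\sigma_\beta=-1$ on alternate runs. Let $C$ consist of the middle $4d$ indices of every run. Then
\begin{equation}\label{far}
\beta\in C,\ \ \sigma_\gamma\ne\sigma_\beta\quad\Longrightarrow\quad|\beta-\gamma|>2d .
\end{equation}
A pixel $p$ inherits the sign $\sigma(p)$ of its index. It is \emph{central} if its index is in $C$. Put
\[
\zeta=\sum_{\beta}\sigma_\beta\varphi_\beta,\qquad
\zeta_C=\sum_{\beta\in C}\sigma_\beta\varphi_\beta,\qquad
\varphi_C=\sum_{\beta\in C}\varphi_\beta .
\]
Then $\|\zeta\|^2=2V$ and $\|\zeta_C\|^2=\|\varphi_C\|^2=V$. Every column of $\zeta$ is $m$-periodic and sums to zero over a period. Hence
\begin{equation}\label{null}
K\zeta=0\quad\text{if }K\ne I.
\end{equation}

\begin{lemma}\label{pairs}
The stripe pixels can be divided into pairs $(p,p')$ with the following properties. The two pixels lie on the same stripe, $\sigma(p)=1=-\sigma(p')$, and either both or neither is central. For every image $\xi$,
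\begin{equation}\label{transport}
\sum_{(p,p')}|\xi_p-\xi_{p'}|\le3W\sum_{p\in\Gamma}|(D\xi)_p| .
\end{equation}
Moreover $\zeta=D^Tw^0$ for a field $w^0$ supported on $\Gamma$ with $|w^0_p|\le3W$.
\end{lemma}
\begin{proof}
Split the columns into consecutive bands of width $2W$. In each band $\sigma$ is constant on the two halves, with opposite signs. Pair each lower (upper) stripe pixel of the left half with the lower (upper) pixel of the same stripe $W$ columns to the right. This pairing preserves centrality.

The two differences taken at a pixel of $\Gamma$ are edges of the grid. One joins the two pixels of the stripe in that column, and the other leads to the same stripe in the next column. So every pair is joined by a simple path of such edges, inside its own stripe and band. A stripe has $2W$ pairs in a band, so each edge lies on at most $2W$ paths.

Summing differences along the paths gives \eqref{transport}, since $2\sqrt2\le3$. In the same way
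\[
\ip\zeta\xi=\sum_{(p,p')}\varphi_p(\xi_p-\xi_{p'})=\ip{w^0}{D\xi}
\]
for a field $w^0$ on $\Gamma$ whose components are at most $2W$ in absolute value.
\end{proof}

\section{Lower Bound Analysis for PPD}
We first show that, on average over $s$ and to first order, a PPD leaves the central part of the perturbation $\zeta$ uncorrected. The lower bounds then follow by measuring this error in each regime.

\subsection{Preliminary Results}
Expectations are over a uniformly random $s\in\{0,1\}^R$. A function of $l$ bits is a polynomial of degree at most $l$. The character $\prod_{t\in I}(-1)^{s_t}$ is orthogonal to every polynomial of degree less than $|I|$.

\begin{lemma}\label{parity}
Let $J=J(s)$ be an $N\times N$ matrix whose entries have degree at most $\rho k$ in $s$. Put
\[
M_{\beta\gamma}=\frac{R}{2V}\ip{\varphi_\beta}{J\varphi_\gamma},\qquad
Z=\sum_{\beta\in C}\ \sum_{\gamma:\,\sigma_\gamma\ne\sigma_\beta}M_{\beta\gamma}.
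\]
Then $\chi_\beta\chi_\gamma M_{\beta\gamma}$ has degree at most $d$, we have $\E Z=0$, and
\begin{equation}\label{ident}
\ip{\zeta_C}{J\zeta}=\ip{\varphi_C}{J\varphi}-\frac{4V}{R}Z .
\end{equation}
\end{lemma}
\begin{proof}
The degree bound follows from Lemma \ref{geom}(iii). The product $\chi_\beta\chi_\gamma$ is a character on $|\beta-\gamma|$ bits. By \eqref{far}, every term of $Z$ therefore has mean zero. Finally,
\[
\ip{\zeta_C}{J\zeta}-\ip{\varphi_C}{J\varphi}
=\frac{2V}R\sum_{\beta\in C}\sum_\gamma(\sigma_\beta\sigma_\gamma-1)M_{\beta\gamma}
=-\frac{4V}RZ.\qedhere
\]
\end{proof}

Given a PPD with primal output $\bar x(b,x_1,y_1)$, define
\begin{equation}\label{J}
J(s)\xi=\frac{\mathrm d}{\mathrm d\delta}\,\bar x(b_s+\delta K\xi,\ x_s+\delta\xi,\ y_s)\Big|_{\delta=0}.
\end{equation}
The hard input, and the displacement of the output, will be
\begin{equation}\label{input}
b=b_s+\delta K\zeta,\qquad x_1=x_s+\delta\zeta,\qquad y_1=y_s,\qquad \Delta=\bar x-x_s .
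\end{equation}

\begin{prop}\label{stuck}
For every PPD with $k$ rounds and range $\rho$ there is an $s$ with $\ip{\zeta_C}{J\zeta}\ge V$. For this $s$ and all sufficiently small $\delta>0$, the input \eqref{input} gives $\Delta=\delta J\zeta+o(\delta)$ and
\begin{equation}\label{three}
\|\Delta\|^2\ge\frac{\delta^2V}9,\qquad
\sum_{p\in\Gamma}|(D\Delta)_p|\ge\frac{\delta V}{9W},\qquad
\|D_\Gamma\Delta\|^2\ge\frac{\delta^2V}{81W^2}.
\end{equation}
\end{prop}
\begin{proof}
By Proposition \ref{saddle} and (L), each $\Phi_t$ is differentiable along the run with input $(b_s,x_s,y_s)$. A window meets at most $\rho$ blocks, so the entries of $\Phi_t'(u_t)$ have degree at most $\rho$ in $s$. The linear parts of the $\mathcal A_t$ do not depend on $s$. By the chain rule and induction, the derivative of $v_t$ with respect to the input has degree at most $\rho t$. Hence $J(s)$ exists and has degree at most $\rho k$.

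By Proposition \ref{saddle} and (F), $J\varphi=\varphi$. So $\ip{\varphi_C}{J\varphi}=V$. Lemma \ref{parity} provides an $s$ with $Z\le0$, and then \eqref{ident} gives $\ip{\zeta_C}{J\zeta}\ge V$.

Condition (F) also gives $\Delta=0$ at $\delta=0$, so $\Delta=\delta J\zeta+o(\delta)$. Thus
\begin{equation}\label{corr}
\ip{\zeta_C}{\Delta}\ge\delta V/3
\end{equation}
for small $\delta>0$. The first bound in \eqref{three} follows by Cauchy--Schwarz. The left side of \eqref{corr} is the sum of $\varphi_p(\Delta_p-\Delta_{p'})$ over the central pairs, so \eqref{transport} gives the second bound. The third follows from the second and $|\Gamma|=V$.
\end{proof}

In the Salt-Pepper model, a field $w$ is identified below with the dual vector $(w;0)$.

\begin{lemma}\label{test}
For the input \eqref{input}, $y_s$ maximizes $L(x_s,\cdot)$. If $w\in Y$ is supported on $\Gamma$, then $y_s+w\in\Y$ and
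\[
L(\bar x,y_s+w)-L(x_s,y_s)\ge\ip{D\Delta}{w}-\frac{\mu_g}2\|w\|^2-\mu_f\delta^2V .
\]
\end{lemma}
\begin{proof}
In the Gaussian model, the terms of $L$ that involve $y$ do not involve $b$. In the Salt-Pepper model, $b=b_s$ by \eqref{null}. So the first claim follows from Proposition \ref{saddle}.

Both $y^0$ and $Dx_s$ vanish on $\Gamma$. Hence $y_s+w\in\Y$, and the left side of the inequality equals
\[
\bigl[f(\bar x)-f(x_s)+\ip{A\Delta}{y_s}\bigr]+\ip{D\Delta}{w}-\frac{\mu_g}2\|w\|^2 .
\]
In the Salt-Pepper model the bracket is zero, because $A^Ty_s=0$. In the Gaussian model we use $\mu K^T(Kx_s-b_s)+D^Ty_s=0$ to write it as
\[
\frac\mu2\|K(\Delta-\delta\zeta)\|^2-\frac\mu2\delta^2\|K\zeta\|^2 .
\]
By \eqref{null} and $\|\zeta\|^2=2V$, this is at least $-\mu_f\delta^2V$.
\end{proof}

\subsection{Lower Bound for the Primal Dual Gap}
\begin{theorem}\label{gap}
Consider either model, with any $\mu_g\ge0$. If a PPD with $k$ rounds and range $\rho$ has gap constants $a,c$, then
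\begin{equation}\label{main}
(2a+\mu_f)(2c+\mu_g)\ge\frac1{162\,W^2},\qquad W=8m(\rho k+2).
\end{equation}
\end{theorem}
\begin{proof}
Take the input of Proposition \ref{stuck}, and put $w=D_\Gamma\Delta/(2c+\mu_g)$. Since $\Delta=O(\delta)$, we have $w\in Y$ for small $\delta$. Apply \eqref{gapdef} with $x=x_s$ and $y=y_s+w$. By Lemma \ref{test} we have $L(x_s,\bar y)\le L(x_s,y_s)$, and hence
\[
\ip{D\Delta}{w}-\frac{\mu_g}2\|w\|^2-\mu_f\delta^2V\le2a\delta^2V+c\|w\|^2 .
\]
With our choice of $w$ this reads
\[
\frac{\|D_\Gamma\Delta\|^2}{2(2c+\mu_g)}\le(2a+\mu_f)\delta^2V .
\]
The third bound in \eqref{three} finishes the proof.
\end{proof}

For fixed $m$, $\rho$ and $\alpha$, all three estimates in \eqref{upper} thus have the optimal order. For unsmoothed deblurring, \eqref{main} forces $\max\{a,c\}=\Omega(1/k)$, so no PPD is fully accelerated.

\subsection{Deblurring with or without Strongly Convex Dual Component}
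A method might produce a good image together with a poor dual certificate. The next three theorems show that this does not help.

\begin{theorem}\label{deblur}
Let $K\ne I$, in either model. For every PPD with $k$ rounds and range $\rho$ there are data $b$ and a saddle point $(x^*,y^*)$ with the following property. For all sufficiently small $\delta>0$, some start with $y_1=y^*$ and $\|x_1-x^*\|_\infty=\delta$ gives
\begin{align}
\frac{F(\bar x)-F(x^*)}{N}&\ge\frac{\delta}{5mW}&&\text{if }\mu_g=0,\\
F(\bar x)-F(x^*)&\ge\frac{\|x_1-x^*\|^2}{324\,\mu_gW^2}&&\text{if }\mu_g>0.
\end{align}
\end{theorem}
\begin{proof}
Take the input of Proposition \ref{stuck}. By \eqref{null} we have $b=b_s$, so we may set $(x^*,y^*)=(x_s,y_s)$. For every $w\in Y$ supported on $\Gamma$, Lemma \ref{test} gives
\[
F(\bar x)-F(x^*)\ge\ip{D\Delta}{w}-\frac{\mu_g}2\|w\|^2 .
\]
If $\mu_g=0$, the maximum of the right side over $w$ is $\sum_{p\in\Gamma}|(D\Delta)_p|$. If $\mu_g>0$ and $\delta$ is small, it is $\|D_\Gamma\Delta\|^2/(2\mu_g)$. Now use \eqref{three}, together with $V=2N/m$ and $\|x_1-x^*\|^2=2\delta^2V$.
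\end{proof}

\subsection{Denoising with Strongly Convex Primal Component}
\begin{theorem}\label{rof}
Let $K=I$ and $\mu_g=0$. For every PPD with $k$ rounds and range $\rho$ there are data $b$, a saddle point $(x^*,y^*)$ and a start with $x_1\ne x^*$ such that
\[
\|\bar x-x^*\|^2\ge\frac{1}{100\,W^2}\Bigl(\|x_1-x^*\|^2+\frac{\|y_1-y^*\|^2}{\mu^2}\Bigr).
\]
\end{theorem}
\begin{proof}
Take the input of Proposition \ref{stuck}. Set $x^*=x_s$ and $y^*=y_s+\mu\delta w^0$, with $w^0$ from Lemma \ref{pairs}. The dual variable is changed only on $\Gamma$, where $y_s=0$ and $Dx_s=0$. So for small $\delta$ we have $y^*\in Y$, and $Dx^*$ is still normal to $Y$ at $y^*$. Moreover
\[
\mu(x^*-b)+D^Ty^*=-\mu\delta\zeta+\mu\delta D^Tw^0=0 .
\]
Hence $(x^*,y^*)$ is a saddle point. The bracket in the statement is at most $(2+9W^2)\delta^2V$. The left side is at least $\delta^2V/9$ by \eqref{three}.
\end{proof}

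By \eqref{upper}, strong convexity and $\|D\|^2\le8$, EDPD satisfies the reverse inequality with the factor $48/k^2$.

\subsection{Denoising with Two Strongly Convex Components}
For $K=I$ and $0<\mu\mu_g\le1$, Algorithm 3 of \cite{CP11} has the linear rate $\exp(-\Omega(k\sqrt{\mu\mu_g}))$. Preconditioning does not improve the order of this exponent.

\begin{theorem}\label{linear}
Let $K=I$ and $\mu_g>0$. For every PPD with $k$ rounds and range $\rho$ there are data $b$, with saddle point $(x^*,y^*)$, and a start different from it such that
\[
\|\bar x-x^*\|^2\ge\frac1{18}\exp\bigl(-18W\sqrt{\mu\mu_g}\bigr)\Bigl(\|x_1-x^*\|^2+\frac{\mu_g}{\mu}\|y_1-y^*\|^2\Bigr).
\]
\end{theorem}
\begin{proof}
Take the input of Proposition \ref{stuck}. Here $m=4$, so every pixel lies on a stripe and $N=2V$.

\emph{Step 1: the exact solution.} The Huber TV is smooth near $x_s$. Let $\mathcal H$ be its Hessian there. A pixel $p\in\Gamma$ contributes $|(D\xi)_p|^2/\mu_g$ to $\ip{\xi}{\mathcal H\xi}$. At any other pixel, $Dz$ is $(0,1)$ or $(1,1)$, and only the component of $D\xi$ orthogonal to $Dz$ contributes. That component is a multiple of the difference of $\xi$ between the two pixels of the stencil that share a stripe.

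Hence $\mathcal H$ is a graph Laplacian with nonnegative weights, all of whose edges lie within stripes. In particular it commutes with multiplication by $\varphi$. By the implicit function theorem,
\[
x^*=x_s+\delta G\zeta+o(\delta),\qquad G=\mu(\mu I+\mathcal H)^{-1}.
\]
The matrix $G$ has nonnegative entries and unit row sums. Its entries are positive within each connected component of the graph. Put $\xi^\pm=G\mathbf 1_{\{\sigma=\pm1\}}$. Every pixel is connected to its partner from Lemma \ref{pairs}, so $\xi^\pm>0$. Also $\xi^++\xi^-=1$ and $G\zeta=\varphi\,(\xi^+-\xi^-)$.

Let $\sum'$ denote the sum over the $V/2$ central pairs. Since $\ip{\zeta_C}{J\zeta}\ge V$, we obtain
\begin{equation}\label{tail}
\ip{\zeta_C}{(J-G)\zeta}\ge2\sum\nolimits'\bigl(\xi^-_p+\xi^+_{p'}\bigr).
\end{equation}

\emph{Step 2: a lower bound for \eqref{tail}.} We use the classical logarithmic estimate for positive supersolutions. Let $\xi$ be $\xi^+$ or $\xi^-$. Dividing $(\mu I+\mathcal H)\xi\ge0$ by $\xi$ and summing gives $-\ip{\mathcal H\xi}{1/\xi}\le\mu N$. The left side is the weighted sum, over the edges $\{p,q\}$ of the graph, of
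\[
\frac{(\xi_p-\xi_q)^2}{\xi_p\xi_q}\ \ge\ (\log\xi_p-\log\xi_q)^2 .
\]
Thus $\|D_\Gamma\log\xi\|^2\le2V\mu\mu_g$. For $\lambda=\log(\xi^+/\xi^-)$, inequality \eqref{transport} now yields
\[
\sum\nolimits'|\lambda_p-\lambda_{p'}|\le3W\sqrt V\cdot2\sqrt{2V\mu\mu_g}\le9WV\sqrt{\mu\mu_g}.
\]
We have $\xi^-_p=1/(1+\exp\lambda_p)$ and $\xi^+_{p'}=1/(1+\exp(-\lambda_{p'}))$. One of the numbers $\lambda_p$ and $-\lambda_{p'}$ is at most $|\lambda_p-\lambda_{p'}|/2$. Hence
\[
2\bigl(\xi^-_p+\xi^+_{p'}\bigr)\ge\exp\bigl(-|\lambda_p-\lambda_{p'}|/2\bigr).
\]
By Jensen's inequality, the right side of \eqref{tail} is at least $\frac V2\exp(-9W\sqrt{\mu\mu_g})$. Since $\bar x-x^*=\delta(J-G)\zeta+o(\delta)$, for small $\delta$ we get
\begin{equation}\label{lin}
\|\bar x-x^*\|^2\ge\frac{\delta^2V}9\exp\bigl(-18W\sqrt{\mu\mu_g}\bigr).
\end{equation}

\emph{Step 3: the initial error.} Subtracting the optimality conditions for $b_s$ from those for $b$ gives $D^T(y^*-y_1)=\mu(x_1-x^*)$. Strong monotonicity of $\partial g$ gives
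\[
\mu\ip{x^*-x_s}{x_1-x^*}=\ip{D(x^*-x_s)}{y^*-y_1}\ge\mu_g\|y^*-y_1\|^2 .
\]
Therefore
\[
\|x_1-x^*\|^2+\frac{\mu_g}\mu\|y_1-y^*\|^2\le\|x_1-x_s\|^2=2\delta^2V .
\]
Together with \eqref{lin} this proves the inequality. Finally $G\zeta\ne\zeta$ because $\xi^\pm>0$, so $x_1\ne x^*$ for small $\delta$.
\end{proof}

\section{Adaptive Parameters and Cold Start}

\subsection{Parameters Chosen with Hindsight}
Line searches, adaptive restarts, conjugate gradients and Anderson acceleration choose scalar coefficients during the run. Suppose that these scalars occupy $B$ bits in total, and that every frozen choice of them gives a PPD. The algorithm then runs one member of a list of at most $2^B$ methods.

Accordingly, an \emph{adaptive PPD with $B$ bits} is such a list together with an arbitrary rule that selects a member from the whole input $(b,x_1,y_1)$. The rule may even try all members and keep the best. We say that the \emph{amplification} is at most $\Lambda$ if the matrix \eqref{J} of every member satisfies $\|J(s)\|\le\Lambda$ for all $s$.

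The number $\Lambda$ may grow arbitrarily fast with $k$. It is independent of the grid when the method consists of projections and affine maps whose linear parts have norms bounded independently of the grid. This includes ADMM with FFT solves.

\begin{theorem}\label{adapt}
Theorems \ref{gap}, \ref{deblur} and \ref{rof} hold, with the same constants, for adaptive PPD with $k$ rounds, range $\rho$, $B$ bits and amplification at most $\Lambda$, provided that in addition
\[
n_1\ge2m\bigl(96(B+2)(\rho k+3)\Lambda\bigr)^4 .
\]
\end{theorem}
\begin{proof}
Let $q$ be the even integer with $B<q\le B+2$. Fix one member of the list, and take $M$ and $Z$ from Lemma \ref{parity}. We claim that
\begin{equation}\label{moment}
\E Z^q\le\bigl(6q(d+1)\Lambda R^{3/4}\bigr)^q .
\end{equation}

The $\varphi_\beta$ are orthogonal with squared norm $2V/R$, so $\|M\|\le\Lambda$. Let $\bar M$ have entries $|M_{\beta\gamma}|$ at the positions that occur in $Z$, and zero entries elsewhere. Its entries are at most $\Lambda$, and its Frobenius norm is at most $\Lambda\sqrt R$.

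Expand $Z^q$ into products $M_{\beta_1\gamma_1}\cdots M_{\beta_q\gamma_q}$. Sort the $2q$ indices of such a product as $l_1\le\dots\le l_{2q}$. The product is a polynomial of degree at most $qd$ times $\prod_t\chi_{l_t}$. The latter is a character on $\sum_{t=1}^q(l_{2t}-l_{2t-1})$ bits. So the mean of the product vanishes unless this sum is at most $qd$.

Every product with nonzero mean therefore fits a \emph{scheme}. By this we mean a perfect matching of the $2q$ index slots, with a prescribed integer difference for each matched pair, such that the absolute differences sum to at most $qd$. The number of schemes is at most
\[
(2q-1)!!\ 2^q\binom{q(d+1)}{q}\le\bigl(6q(d+1)\bigr)^q .
\]

Fix a scheme and a value of $s$, and sum $\bar M_{\beta_1\gamma_1}\cdots\bar M_{\beta_q\gamma_q}$ over all indices that fit the scheme. The matching arranges the $q$ factors in cycles, and the sum is the product of one contribution from each cycle.
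\begin{itemize}
\item A cycle of length $l\ge2$ contributes the trace of a product of $l$ matrices. Each of them is $\bar M$ or $\bar M^T$ times a truncated shift. The trace is at most the product of their Frobenius norms, hence at most $(\Lambda\sqrt R)^l$.
\item A cycle of length one contributes at most $\Lambda R$. By \eqref{far} it contributes zero unless its prescribed difference exceeds $2d$ in absolute value. So a scheme with a nonzero sum has at most $q/2$ such cycles.
\end{itemize}
Each scheme thus contributes at most $(\Lambda\sqrt R)^qR^{q/4}$. This proves \eqref{moment}.

By Markov's inequality and the assumption on $n_1=2mR$,
\[
\Pr[Z>R/8]\le\bigl(48q(d+1)\Lambda R^{-1/4}\bigr)^q\le2^{-q}<2^{-B}.
\]
Hence a single $s$ has $Z\le R/8$ for all members of the list. By \eqref{ident} and $J\varphi=\varphi$, every member then satisfies $\ip{\zeta_C}{J\zeta}\ge V/2$.

The list is finite. So for small $\delta$, all members satisfy $\Delta=O(\delta)$ and \eqref{corr}, and hence \eqref{three}, on the same input \eqref{input}. The proofs of the three theorems use nothing else about the method.
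\end{proof}

\subsection{Weighted Denoising from a Cold Start}
If the TV term carries spatial weights, neither a warm start nor condition (F) is needed. Consider
\[
\min_x\ \frac\mu2\|x-b\|^2+\sum_p\omega_p|(Dx)_p|,\qquad \omega_p\in\{0,1\}.
\]
Run \eqref{it1}--\eqref{it2} from $x_1=0$ and $y_1=0$, with arbitrary linear maps $\mathcal A_t$ that do not depend on $b$ or $\omega$. Let each $\Phi_t$ project any number of fields onto the discs of radii $\omega_p$. Take $m=4$ and $\rho=1$ in \eqref{par}.

\begin{theorem}
For every such method there are weights $\omega$, data $b\ne0$ and a saddle point $(x^*,y^*)$ such that
\[
\|\bar x-x^*\|^2\ge\frac1{36\,W^2}\Bigl(\|x^*\|^2+\frac{\|y^*\|^2}{\mu^2}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $\omega$ be the indicator of $\Gamma$. For small $b$, every projection acts as multiplication by $\omega$. So $\bar x=J(s)b$, where $J$ has degree at most $k$ by Lemma \ref{geom}(ii). Lemma \ref{parity} gives an $s$ with $\ip{\zeta_C}{J\zeta}\ge\ip{\varphi_C}{J\varphi}$. Then
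\[
V\le\ip{\varphi_C}{\varphi-J\varphi}+\ip{\zeta_C}{J\zeta}\le\sqrt V\bigl(\|J\varphi-\varphi\|+\|J\zeta\|\bigr).
\]
For small $\delta$, the data $\delta\varphi$ have the saddle point $(\delta\varphi,0)$, and the data $\delta\zeta$ have the saddle point $(0,\mu\delta w^0)$. For one of the two, the squared error is at least $\delta^2V/4$. For both, the bracket in the statement is at most $9W^2\delta^2V$.
\end{proof}

\section{Discussions}
On the standard TV models, the simple primal dual iterations already have the best worst case order among all PPD. For deblurring, full acceleration requires the strongly convex dual component imposed in \cite{XS}, and the factor $1/\mu_g$ that comes with it cannot be preconditioned away. This is compatible with the large gains that preconditioners often give on typical images.

The results have three limits.

First, the bounds of Section 4 are worst case over the starting point, and the hard start is close to a solution. They rule out better estimates of the usual form, which are valid for all starts and scale with the initial error. With unit weights, we make no claim about one fixed initialization, or about parameters tuned to a known size of the initial error.

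Second, a PPD cannot assemble and invert a global matrix from the current image in one round. Exact Newton solves, algebraic multigrid and active set reconditioning \cite{Ye} lie outside the class. Continuation in $\mu_g$ is covered only stage by stage, since it moves the fixed point.

Third, the blurs are axis-parallel boxes of length $m\ge4$, which include the $5\times5$ averaging blur used in \cite{XS}. The Salt-Pepper bounds require a large $\alpha$. The optimal rates for small $\alpha$ and for other singular blurs remain open.

\begin{thebibliography}{99}
\bibitem{XS} Z. Xie and J. Shi. Accelerated primal dual method for a class of saddle point problem with strongly convex component. arXiv:1906.07691, 2019.
\bibitem{CP11} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vis.} 40, 2011.
\bibitem{GO} T. Goldstein and S. Osher. The split Bregman method for L1-regularized problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
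\bibitem{PC} T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. \emph{ICCV}, 2011.
\bibitem{BS} K. Bredies and H. Sun. Preconditioned Douglas--Rachford algorithms for TV- and TGV-regularized variational imaging problems. \emph{J. Math. Imaging Vis.} 52, 2015.
\bibitem{LXY} Y. Liu, Y. Xu and W. Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. arXiv:1811.08937.
\bibitem{Val} T. Valkonen. Block-proximal methods with spatially adapted acceleration. arXiv:1609.07373.
\bibitem{BDS} Z.-J. Bai, M. Donatelli and S. Serra-Capizzano. Fast preconditioners for total variation deblurring with anti-reflective boundary conditions. arXiv:1011.5964.
\bibitem{JLLO} M. Jacobs, F. L\'eger, W. Li and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. arXiv:1805.09453.
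\bibitem{Ye} Z. Ye, T. M\"ollenhoff, T. Wu and D. Cremers. Optimization of graph total variation via active-set-based combinatorial reconditioning. arXiv:2002.12236.
\bibitem{OX} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{AS} Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. \emph{ICML}, 2016.
\bibitem{CP16} A. Chambolle and T. Pock. An introduction to continuous optimization for imaging. \emph{Acta Numerica} 25, 2016.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
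\bibitem{BACS} D. W. Berry, G. Ahokas, R. Cleve and B. C. Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. \emph{Comm. Math. Phys.} 270, 2007.
\bibitem{Amb} A. Ambainis et al. Quantum lower and upper bounds for 2D-grid and Dyck language. \emph{MFCS}, 2020.
\bibitem{Ryu} E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.} 182, 2020.
\bibitem{LFP} J. Liang, J. Fadili and G. Peyr\'e. Local linear convergence analysis of primal-dual splitting methods. arXiv:1705.01926.
\end{thebibliography}
\end{document}
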